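# Level Set Teleportation: Sharp Contraction Factors for Analytic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Level set teleportation moves an iterate to the steepest point of its sub-level set before a step of gradient descent (GD). Published linear rates for this method rely on a non-degenerate minimum. We ask how slow it can be at an arbitrarily degenerate one, and answer the question for real analytic objectives. On every coercive analytic function, convex or not, GD with teleportation and line-search drives the optimality gap to zero Q-linearly. The asymptotic contraction factor is bounded in terms of one integer, the lowest order $m$ of a non-vanishing derivative at a global minimizer. Dimension, conditioning and the Łojasiewicz exponent do not enter. With exact line-search, the worst-case factor is $0$ for $m=2$, $1/3$ for $m=4$, and $1-(\pi/2+o(1))/\log m$ as $m\to\infty$. We also find the sharp constant for approximate teleportation and the sharp order of super-linear convergence when $m=2$.

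## 1 INTRODUCTION

Let $f$ be a smooth function that we wish to minimize. The decrease guaranteed for a gradient step grows with the norm of the gradient, so it pays to take the step from the steepest point available. Sub-level set teleportation does this by computing

$$
w_k^+\in\arg\max\{\|\nabla f(w)\| : f(w)\le f(w_k)\},\qquad w_{k+1}=w_k^+-\eta_k\nabla f(w_k^+). \tag{1}
$$

At $w_k^+$ the gradient is an eigenvector of the Hessian. The step is therefore a scaled Newton step whenever the eigenvalue is non-zero (Zhao et al., 2022).

The fast rates known for (1) come from this link. Zhao et al. (2024) obtain a mixed linear/quadratic bound for strongly convex functions. Mishkin, Bietti and Gower (2025) obtain a linear rate for convex functions with a stable Hessian, and an $O(1/K)$ rate without stability. Both fast rates need the Hessian to be invertible at the minimizer, which already excludes $x^4+y^2$. Yet degenerate minima are where teleportation has the most to offer, since they are where GD becomes sub-linear.

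This raises a question: *which feature of a degenerate minimum slows teleportation down, and by how much?* For GD, the relevant feature is the Łojasiewicz exponent, which measures the flattest approach to the minimum. We show that for teleportation it is the *multiplicity* $m$, which measures the steepest approach, and that the dependence on $m$ is only logarithmic. Our contributions are as follows.

- We prove that GD with teleportation converges Q-linearly to the global minimum value of every coercive analytic function. The asymptotic factor is at most $1-1/(4+2\log m)$.
- We determine the worst-case factor under exact line-search. It equals $0$ for $m=2$, $1/3$ for $m=4$, and $1-(\pi/2+o(1))/\log m$ for large $m$. If teleportation finds only a fraction $\alpha$ of the largest gradient norm, the constant $\pi/2$ is multiplied by exactly $1-\sqrt{1-\alpha^2}$. All the hard instances are polynomials in two variables.
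- We show that a single non-zero Hessian eigenvalue at a single minimizer gives Q-order $1/\theta>1$, where $\theta$ is the Łojasiewicz exponent. This order cannot be improved in general.

As in the works above, we count calls to a teleportation oracle. We do not claim that the oracle can be implemented efficiently for general $f$.

### 1.1 Additional Related Work

**Teleportation**: Moving along symmetries of a neural network was proposed by Armenta et al. (2023), and Zhao et al. (2022) chose the move that maximizes the gradient norm. For general non-convex functions, Zhao et al. (2024) prove a sub-linear rate to stationarity. The sub-level set formulation and the Armijo rule used here are those of Mishkin et al. (2025).

**Degenerate Minima**: On analytic functions with Łojasiewicz exponent $\theta>1/2$, the standard guarantee for descent methods is $O(k^{-1/(2\theta-1)})$ (Frankel et al., 2015). Interlacing short and long steps gives nearly linear local convergence under fourth-order growth (Davis et al., 2024; Davis and Drusvyatskiy, 2026). Cubic regularization is super-linear when $\theta<2/3$ (Zhou et al., 2018). Our results cover every $\theta<1$, but use a stronger oracle.

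**Extremal Gradients on Level Sets**: Kurdyka (1998) studied the smallest gradient norm on a level set as a definable function of the level. Lemma 2.3 applies this idea to the largest norm. Bégout et al. (2026) describe the curves of smallest and largest slope near non-degenerate minima.

**Polynomial Inequalities**: The logarithm in our rates has a precedent in approximation theory. Harris (1997) proved that the Markov constant for homogeneous polynomials of degree $m$ on real normed spaces is $O(m\log m)$, by studying polynomials bounded by $(1+|s|)^m$. Révész and Sarantopoulos (2003) showed that this order is sharp. We find that the same majorant governs teleportation. We also use a classical Bernstein–Szegő inequality for rational functions (see Borwein and Erdélyi, 1996).

## 2 TELEPORTATION FOR ANALYTIC FUNCTIONS

Throughout, $f:\mathbb R^d\to\mathbb R$ is real analytic and coercive, and norms are Euclidean. We normalize $\min f=0$, so the optimality gap is $\delta_k=f(w_k)$. The algorithm does not need to know $\min f$. The optimal value of the teleportation problem is

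$$
G(\delta)=\max\{\|\nabla f(w)\| : f(w)\le\delta\}.
$$

We allow this problem to be solved to a relative accuracy $\alpha\in(0,1]$. Exact teleportation is the case $\alpha=1$.

> **Algorithm 1: GD with $\alpha$-Teleportation.** For $k=0,1,\dots$, while $\delta_k>0$:
>
> 1. Choose any $w_k^+$ with $f(w_k^+)\le\delta_k$ whose gradient $g_k=\nabla f(w_k^+)$ satisfies $\|g_k\|\ge\alpha G(\delta_k)$.
> 2. Choose $\eta_k$ by one of two rules.
>    - *Exact:* $\eta_k$ minimizes $f(w_k^+-\eta g_k)$ over $\eta\ge0$.
>    - *Armijo:* $\eta_k$ is the largest $\eta$ with $f(w_k^+-\eta g_k)\le f(w_k^+)-\frac\eta2\|g_k\|^2$.
> 3. Set $w_{k+1}=w_k^+-\eta_kg_k$.

The *contraction factor* of a run is $q=\limsup_k\delta_{k+1}/\delta_k$, with $q=0$ if the run terminates. Proofs are given in the appendices.

A sub-level set above the minimum always contains a non-stationary point. Consequently, saddles and local minima cannot trap the method.

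**Lemma 2.1.** *In every infinite run of Algorithm 1, $\delta_k$ decreases to $0$.*

The speed of convergence depends on the following quantity.

**Definition 2.2.** The *multiplicity* of $f$ is the least $j\ge1$ such that $\nabla^jf(w^*)\ne0$ at some global minimizer $w^*$.

The multiplicity is finite and even, and for a polynomial it is at most the degree. It ignores flat directions: $x^{100}+y^2$ has multiplicity $2$. From now on, $m$ is an even integer and $f$ has multiplicity at most $m$.

**Lemma 2.3.** *There are $c>0$ and $\nu\in[2,m]$ such that $G(\delta)=(c+o(1))\,\delta^{1-1/\nu}$ as $\delta\downarrow0$.*

Large gradients do not by themselves give a linear rate, because the line-search might stop almost immediately. The key observation is that $G$ also bounds the slope at every other point of the search line, including points *above* the current level. To use this, we rescale the line-search problem:

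$$
\phi_k(t)=\frac1{\delta_k}\,f\Big(w_k^+-t\,\frac{\delta_k}{G(\delta_k)}\,\frac{g_k}{\|g_k\|}\Big).
$$

**Proposition 2.4.** *In an infinite run, every subsequence of $(\phi_k)$ has a further subsequence which converges in $C^2$ on compact sets. Each limit $\phi$ is a non-negative polynomial with*

$$
\phi(0)\le1,\qquad \phi'(0)\le-\alpha,\qquad |\phi'|\le\phi^{1-1/\nu}\ \text{ on }\mathbb R. \tag{2}
$$

*Moreover, $\deg\phi\le\nu$ and*

$$
|\phi'(t)|\le(1+|t|/m)^m\quad\text{for all }t\in\mathbb R. \tag{3}
$$

*If $\alpha=1$, then*

$$
\phi(0)=1,\qquad\phi'(0)=-1,\qquad\phi''(0)=1-1/\nu. \tag{4}
$$

The dimension and all the constants of $f$ have disappeared. What remains is a question about polynomials in one variable.

### 2.1 Convergence for Arbitrary Multiplicity

A polynomial obeying (3) can oscillate near the origin only at frequency $O(\log m)$. The slope therefore stays negative for a time of order $\alpha/\log m$, which gives our first main result.

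**Theorem 2.5.** *Suppose $f$ is coercive and analytic, with multiplicity at most $m$. Then every run of Algorithm 1, with either line-search, satisfies*

$$
q\le1-\frac{\alpha^2}{4+2\log m}.
$$

In particular, $\delta_K=O\big(\exp(-\alpha^2K/(4+2\log m))\big)$, where the hidden constant depends on the run. The proof does not use the link to Newton's method, which is unavailable when $\alpha<1$.

### 2.2 Convergence under a Non-Zero Hessian

Now suppose $m=2$. By the gradient inequality of Łojasiewicz (1965) and compactness of the solution set, there are $\theta\in[1/2,1)$ and $C>0$ such that

$$
f(w)^\theta\le C\|\nabla f(w)\|\quad\text{whenever $f(w)$ is sufficiently small.} \tag{5}
$$

This exponent, which sets the sub-linear rate of GD, sets the super-linear order of GD with teleportation.

**Theorem 2.6.** *Suppose $\nabla^2f(w^*)\neq0$ at some global minimizer and (5) holds. Then every infinite run with $\alpha=1$ and either line-search satisfies*

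$$
\delta_{k+1}=O\big(\delta_k^{1/\theta}\big).
$$

*Moreover, let $N\ge4$ be even and $f(x,y)=(1+x+x^2)y^2+x^N$. Then (5) holds with $\theta=1-1/N$, and $\delta_{k+1}=\Theta(\delta_k^{1/\theta})$ whenever $\delta_0>0$ is sufficiently small.*

The hypothesis is mild. For example, a soft-plus network with weight decay and squared or cross-entropy loss has a coercive analytic objective which is strongly convex in the output layer. Theorem 2.6 applies to it however singular its minima are.

**Remark 2.7.** These bounds concern one step at a time. They continue to hold at the teleportation steps of any infinite schedule, provided the remaining steps do not increase $f$.

## 3 EVALUATING THE WORST CASE

Let $q_m(\alpha)$ be the supremum of $q$ over all dimensions, all coercive analytic functions of multiplicity at most $m$, and all runs with exact line-search. Write $q_m=q_m(1)$.

Lower bounds require a converse to Proposition 2.4, which turns a univariate polynomial into an objective. Let $p>0$ be a polynomial of even degree $m$, and put $R=|(p^{1/m})'|$. The function $R$ has the same finite limit $R_\infty$ at $\pm\infty$. We call $p$ *admissible* if $R^*:=\sup R>R_\infty$. In that case the set $Z$ of maximizers of $R$ is non-empty and compact.

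**Proposition 3.1.** *Let $p$ be admissible and let $b\ge2$ be even. Then $f(x,y)=x^{bm}p(y/x^b)$ is a coercive polynomial of multiplicity $m$. If $\delta_0>0$ is sufficiently small, the following hold for either line-search.*

*(a) Every run with $\alpha=1$ is infinite and satisfies $\liminf_k\delta_{k+1}/\delta_k\ge\min p/\max_Zp$.*

*(b) If $R(s_0)>\alpha R^*$, then some infinite run satisfies $\liminf_k\delta_{k+1}/\delta_k\ge\min p/p(s_0)$.*

The proof bounds $f$ on the entire search line, so no other step-size rule can avoid these lower bounds. We first use the proposition to settle the two smallest multiplicities.

**Theorem 3.2.** *$q_2=0$ and $q_4=1/3$.*

Both values agree with the Newton picture. By (4), the quadratic model of $\phi$ has minimum $(\nu-2)/(2\nu-2)$, which is $0$ at $\nu=2$ and $1/3$ at $\nu=4$. This expression is always below $1/2$, so one might expect teleportation eventually to halve the gap at every step on every analytic function. Our second main result shows that this is false.

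**Theorem 3.3.** *Fix $\alpha\in(0,1]$. As $m\to\infty$ through even integers,*

$$
q_m(\alpha)=1-\Big(1-\sqrt{1-\alpha^2}+o(1)\Big)\frac{\pi}{2\log m}.
$$

*The lower bound is realized by polynomials of degree $2m$ in two variables.*

The hard instances carry a ripple of frequency $\sigma\approx\frac2\pi\log m$ and amplitude about $1/\sigma$ in the rescaled variables. The ripple is slightly steeper than the rest of the level set. Teleportation is drawn to it, and the line-search gains only its amplitude.

Theorem 3.3 shows that Theorem 2.5 has the right order in both $m$ and $\alpha$ for large $m$. Since multiplicity is at most degree, it also shows that the worst-case factor of exact teleportation over coercive polynomials of degree at most $D$, in any number of variables, is $1-(\pi/2+o(1))/\log D$.

Finally, convexity does not restore super-linear convergence.

**Proposition 3.4.** *The polynomial $f(x,y)=\big[(y^2+x^{100})(y^2+100x^{100})\big]^{25}$ is convex and coercive. Every run with $\alpha=1$ and sufficiently small $\delta_0>0$ is infinite and has $\liminf_k\delta_{k+1}/\delta_k>0$.*

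## 4 CONCLUSION

On analytic functions, degeneracy never makes GD with teleportation and line-search sub-linear. In the worst case, the role of the condition number is played by $\frac2\pi\log m$, where $m$ is the multiplicity of the minimum. Our rates are asymptotic, and we have not bounded the number of steps before they take effect. We also leave open the exact value of $q_m$ for $m\ge6$, and whether exact teleportation on convex analytic functions has a contraction factor bounded away from $1$ independently of $m$.

## A TELEPORTATION FOR ANALYTIC FUNCTIONS: PROOFS

**Proof of Lemma 2.1.** The function $G$ is non-decreasing and $G(0)=0$. For $\delta>0$, follow a ray from a minimizer until $f$ first reaches $\delta$. The mean value theorem on this segment gives $G(\delta)>0$.

Choose $L\ge G(\delta_0)$ which also bounds $\|\nabla^2f\|$ within distance $1$ of $\{f\le\delta_0\}$. A gradient step with step-size $1/L$ from this set has length at most $1$. Hence

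$$
0\le f\big(w-\nabla f(w)/L\big)\le f(w)-\frac{\|\nabla f(w)\|^2}{2L}\quad\text{whenever }f(w)\le\delta_0. \tag{6}
$$

Thus $1/L$ satisfies the Armijo condition, and both rules give $\delta_{k+1}\le\delta_k-\alpha^2G(\delta_k)^2/(2L)$. It follows that $G(\delta_k)\to0$, and so $\delta_k\to0$. ∎

**Proof of Lemma 2.3.** We use the following fact (van den Dries and Miller, 1996). A positive function on $(0,1]$ which is definable in the structure $\mathbb R_{\rm an}$ of globally subanalytic sets equals $(c+o(1))\delta^{\tau}$ as $\delta\downarrow0$, for some $c>0$ and rational $\tau$.

The restrictions of $f$ and $\nabla f$ to a compact cube containing $\{f\le1\}$ are definable in $\mathbb R_{\rm an}$. The graph of $G$ over $(0,1]$ is given by a first-order formula in these functions, so the fact applies to $G$.

By (6), $G(\delta)^2\le2L\delta$ for small $\delta$, so $\tau\ge1/2$. Let $j\le m$ be the multiplicity. There are a minimizer $w^*$, a unit vector $u$ and $a>0$ with $f(w^*+tu)=at^j+O(t^{j+1})$. The derivative along this line is $jat^{j-1}+O(t^j)$. Therefore $G(\delta)\ge c'\delta^{1-1/j}$ for some $c'>0$ and all small $\delta$, which gives $\tau\le1-1/m$. Set $\nu=1/(1-\tau)$. ∎

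**Proof of Proposition 2.4.** By construction, $\phi_k\ge0$, $\phi_k(0)\le1$ and $\phi_k'(0)=-\|g_k\|/G(\delta_k)\le-\alpha$. Since $\|\nabla f(w)\|\le G(f(w))$ for every $w$, we have

$$
|\phi_k'(t)|\le G(\delta_k\phi_k(t))/G(\delta_k).
$$

By Lemmas 2.1 and 2.3, for each fixed $M$ there are $\epsilon_k\to0$ such that

$$
|\phi_k'(t)|\le(1+\epsilon_k)\,\phi_k(t)^{1-1/\nu}\quad\text{wherever }\phi_k(t)\le M. \tag{7}
$$

Fix $T\ge1$ and take $M=2e^{2T}$. For large $k$, (7) gives $|\phi_k'|\le2(1+\phi_k)$ wherever $\phi_k\le M$. Moving away from $t=0$, we thus have $1+\phi_k(t)\le2e^{2|t|}$ until $\phi_k$ first reaches $M$. So $\phi_k$ never reaches $M$ on $[-T,T]$, and (7) holds on this whole interval.

Next, $\ell_k:=\delta_k/G(\delta_k)=O(\delta_k^{1/\nu})$, and the points $w_k^+$ lie in a compact set. On $[-T,T]$ we obtain

$$
|\phi_k^{(m+1)}|=O(\ell_k^{m+1}/\delta_k)\to0,
$$

because $m+1>\nu$. The difference between $\phi_k$ and its Taylor polynomial of degree $m$ at $0$ therefore tends to $0$ in $C^2$ on compact sets. These Taylor polynomials are uniformly bounded on $[-1,1]$, so their coefficients are bounded. This proves subsequential convergence to a polynomial $\phi\ge0$. Passing to the limit in (7) gives (2).

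By (2), $(\phi+\epsilon)^{1/\nu}$ is $(1/\nu)$-Lipschitz for every $\epsilon>0$. Hence $\phi(t)\le(1+|t|/\nu)^\nu$, and so $\deg\phi\le\nu$. Using (2) again,

$$
|\phi'(t)|\le(1+|t|/\nu)^{\nu-1}\le(1+|t|/m)^m.
$$

Finally, let $\alpha=1$. Then $1\le-\phi'(0)\le\phi(0)^{1-1/\nu}\le1$, so equality holds throughout. The non-negative function $\phi^{1-1/\nu}+\phi'$ vanishes at $0$, so its derivative vanishes there too. This is (4). ∎

### A.1 Convergence for Arbitrary Multiplicity: Proofs

We need an integrated form of the classical Bernstein–Szegő inequality for rational functions. We include a proof for completeness.

**Lemma A.1.** *Let $E(t)=\prod_{j=1}^n(1+ic_jt)$ with $c_j>0$, and let $\sigma=\sum_jc_j$. Let $P$ be a real polynomial with $|P|\le A|E|$ on $\mathbb R$ and $P(0)=a>0$. Put $t_0=\arcsin(a/A)/\sigma$. Then*

$$
P(t)\ge A\sin\big(\sigma(t_0-t)\big)\quad\text{for }0\le t\le t_0.
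$$

*Proof.* It suffices to prove the claim for every larger value of $A$ and pass to the limit. After rescaling $P$, we may therefore assume $A=1$ and $\sup_{\mathbb R}|P/E|<1$.

The rational function $P/E$ has no pole in the closed lower half-plane or at infinity. By the maximum principle, $|P/E|<1$ on that half-plane. For $|\zeta|=1$, all zeros $z_j$ of $Q=\zeta E-P$ thus lie in the upper half-plane. For real $t$ this gives $\operatorname{Im}(Q'/Q)=\sum_j\operatorname{Im}z_j/|t-z_j|^2\ge0$, that is,

$$
0\le\operatorname{Im}(Q'\bar Q)=\operatorname{Im}(E'\bar E)+\operatorname{Im}\big(\zeta(EP'-E'P)\big).
$$

Write $E=|E|e^{i\Theta}$, where $\Theta(t)=\sum_j\arctan(c_jt)$ and $0<\Theta'\le\sigma$. Then $\operatorname{Im}(E'\bar E)=|E|^2\Theta'$, and minimizing over $\zeta$ gives $|(P/E)'|\le\Theta'$.

With $h=P/|E|$ we have $P/E=he^{-i\Theta}$, so the last inequality reads $h'^2+h^2\Theta'^2\le\Theta'^2$. Hence $|(\arcsin h)'|\le\sigma$, and $h(t)\ge\sin(\sigma(t_0-t))\ge0$ on $[0,t_0]$. The claim follows because $|E|\ge1$. ∎

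Both the upper and the lower bounds use the following polynomials. For $n\ge1$, let $\vartheta_{j}=(2j-1)\pi/(4n)$ and define

$$
B_n(s)=\frac{(1+s)^n+(1-s)^n}2,\qquad E_n(s)=\prod_{j=1}^n(1+is\cot\vartheta_j),\qquad\Sigma_n=\sum_{j=1}^n\cot\vartheta_j.
$$

**Lemma A.2.** *For real $s$, the following hold.*

*(i) $|E_n(s)|^2=B_{2n}(s)$.*

*(ii) $\Sigma_n\le\frac{2n}\pi(2+\log n)$, and $\Sigma_n\sim\frac2\pi n\log n$ as $n\to\infty$.*

*(iii) $\frac12|(1+s)^n-(1-s)^n|\le n|s|B_n(s)$.*

*Proof.* We have $B_{2n}(i\tan\vartheta)=\cos(2n\vartheta)/\cos^{2n}\vartheta$. So the $2n$ zeros of $B_{2n}$ are $\pm i\tan\vartheta_j$, and $B_{2n}(0)=1$ gives (i).

For (ii), combine $1/\vartheta-1\le\cot\vartheta\le1/\vartheta$ on $(0,\pi/2)$ with $\frac12\log n\le\sum_{j\le n}\frac1{2j-1}\le1+\frac12\log n$.

For (iii), compare coefficients using $\binom n{2j+1}\le n\binom n{2j}$. ∎

**Proof of Theorem 2.5.** We may assume the run is infinite. Choose a subsequence along which $\delta_{k+1}/\delta_k\to q$ and $\phi_k\to\phi$. Let $P=-\phi'$ and $a=P(0)\ge\alpha$. By (3) and Lemma A.2(i),

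$$
|P(t)|\le\sqrt2\,|E_m(t/m)|.
$$

Lemma A.1 applies with $A=\sqrt2$ and $\sigma=\Sigma_m/m$. It yields

$$
\phi(0)-\phi(t_0)\ge\int_0^{t_0}A\sin\big(\sigma(t_0-t)\big)\,dt=\frac{A-\sqrt{A^2-a^2}}{\sigma}. \tag{8}
$$

The integrand is strictly concave with end values $a$ and $0$, so the integral exceeds $at_0/2$.

In the rescaled variable, the Armijo condition reads $\phi_k(t)\le\phi_k(0)+\frac t2\phi_k'(0)$. We have just shown that $\phi$ satisfies this strictly at $t_0$. For large $k$ in the subsequence, the largest Armijo step is therefore at least $t_0$, and

$$
\delta_{k+1}/\delta_k\le\phi_k(0)+\tfrac{t_0}2\phi_k'(0).
$$

Exact line-search does at least as well. Since $t_0\ge a/(A\sigma)$, we obtain $q\le1-\alpha^2/(2A\sigma)$. By Lemma A.2(ii), $2A\sigma\le\frac{4\sqrt2}\pi(2+\log m)\le4+2\log m$. ∎

### A.2 Convergence under a Non-Zero Hessian: Proofs

**Proof of Theorem 2.6.** Here $\nu=2$. Write $G_k=G(\delta_k)=\|g_k\|$, so that $G_k^2/\delta_k\to c^2$.

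Since $g_k\ne0$, the KKT conditions for (1) hold and give $\nabla^2f(w_k^+)g_k=\lambda_kg_k$ for a scalar $\lambda_k$. Let $\eta>0$ be the Armijo step at $w_k^+$. As $f\ge0$, we have $\eta\le2\delta_k/G_k^2=O(1)$. By maximality, $\eta$ satisfies the Armijo condition with equality. Taylor's theorem then gives

$$
-\tfrac\eta2G_k^2=-\eta G_k^2+\tfrac{\eta^2}2\lambda_kG_k^2+O(\eta^3G_k^3),
$$

so $1-\eta\lambda_k=O(G_k)$. Consequently,

$$
\nabla f(w_k^+-\eta g_k)=(1-\eta\lambda_k)g_k+O(G_k^2)=O(\delta_k).
$$

By (5), $f(w_k^+-\eta g_k)=O(\delta_k^{1/\theta})$. Exact line-search does at least as well. This proves the upper bound.

Now let $f=a(x)y^2+x^N$ with $a(x)=1+x+x^2\ge3/4$. We work on $\{f\le\delta\}$ with $\delta$ small. There $y^2\le2\delta$, and

$$
\partial_xf=a'(x)y^2+Nx^{N-1},\qquad(\partial_yf)^2=4a(x)^2y^2=4a(x)(f-x^N).
$$

These identities give $|y|+|x|^{N-1}=O(\|\nabla f\|)$, which implies (5) with $\theta=1-1/N$.

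Put $x_1=(\delta/2)^{1/(N-1)}$, so that $x_1^N=\delta x_1/2$. A point with $x=x_1$ and $f=\delta$ shows that

$$
G(\delta)^2\ge4\delta(1+x_1)(1-x_1/2)\ge4\delta+\delta x_1.
$$

On the other hand, since $2N-2>N$, every point of the sub-level set satisfies

$$
\|\nabla f\|^2\le4a(x)\delta-3x^N+2N^2x^{2N-2}+O(\delta^2)\le4\delta+5\delta|x|+O(\delta^2).
$$

Because $\delta=o(x_1)$, every exact teleportation point has $|x|\ge x_1/6$.

At such a point $\delta=O(|x|^{N-1})$, so $\partial_xf=O(|x|^{N-1})$. As $x^N\le\delta$, this gives $(\partial_xf)^2=o(\delta)$, and hence $|\partial_yf|\ge\sqrt\delta$. A step which ends in $\{f\le\delta\}$ changes $y$ by at most $2\sqrt{2\delta}$, so its step-size is at most $3$. It therefore changes $x$ by $o(|x|)$. The new objective value is at least $(x_1/7)^N$, which is a constant multiple of $\delta^{N/(N-1)}$. ∎

## B EVALUATING THE WORST CASE: PROOFS

**Proof of Proposition 3.1.** The binary form $F(X,y)=X^mp(y/X)$ is positive away from the origin, and $f(x,y)=F(x^b,y)$. So $f$ is a coercive polynomial whose only minimizer is the origin. Its term of lowest degree is a positive multiple of $y^m$, so its multiplicity is $m$.

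The function $H=F^{1/m}$ is smooth away from the origin and positively homogeneous of degree one. Its gradient is therefore bounded. For $X\ge0$ we have $|\partial_yH(X,y)|=R(y/X)$, where $R(\pm\infty)=R_\infty$. Write $s=y/x^b$. Near the origin,

$$
\nabla f=mf^{1-1/m}\big(bx^{b-1}\partial_XH,\ \partial_yH\big),\qquad\|\nabla f\|=mf^{1-1/m}\big(R(s)+O(|x|)\big). \tag{9}
$$

Each positive level set contains points with any prescribed value of $s$. Hence $G(\delta)\sim mR^*\delta^{1-1/m}$ as $\delta\downarrow0$.

In case (a), (9) shows that exact teleportation points at level $\delta$ satisfy $f(w^+)/\delta\to1$ and $R(s)\to R^*$, uniformly as $\delta\downarrow0$. By admissibility, $\operatorname{dist}(s,Z)\to0$. In case (b), choose $w^+$ with $f(w^+)=\delta$ and $s=s_0$. By (9), this is a valid $\alpha$-teleportation for small $\delta$.

In both cases $w^+=(x_0,y_0)$ has $x_0\ne0$, and $R(s)$ is bounded away from zero. So (9) gives $|\partial_xf/\partial_yf|=O(|x_0|)$ at $w^+$. Let $(x,y)$ be any point of the search line with $f(x,y)\le\delta$. Then $|y-y_0|=O(\delta^{1/m})$, and thus $x=x_0(1+O(\delta^{1/m}))$. It follows that

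$$
f(x,y)\ge x^{bm}\min p=(1+o(1))\,x_0^{bm}\min p=(1+o(1))\,\delta\,\frac{\min p}{p(y_0/x_0^b)}.
$$

For small $\delta_0$ the run is therefore infinite. Both claims now follow from Lemma 2.1. ∎

**Proof of Theorem 3.2.** Theorem 2.6 gives $q_2=0$. To prove $q_4\le1/3$, it suffices to show that every limit in Proposition 2.4 with $\alpha=1$ and $\nu\le4$ has $\phi(4/3)\le1/3$.

If $\nu<4$, then $\phi$ is non-negative of degree at most $3$, and so is quadratic. By (4), $\phi(t)\le1-t+\frac38t^2$, which equals $1/3$ at $t=4/3$.

If $\nu=4$, then (4) gives

$$
\psi(s):=\phi(4s)=1-4s+6s^2+c_3s^3+c_4s^4,
$$

where $c_4\ge0$ since $\psi\ge0$. By (2) and concavity, $\psi'\le4\psi^{3/4}\le1+3\psi$. At $s=2/3$ this reads

$$
4+\tfrac43c_3+\tfrac{32}{27}c_4\le4+\tfrac89c_3+\tfrac{16}{27}c_4,
$$

that is, $c_3+\frac43c_4\le0$. Hence $\psi(1/3)=\frac13+\frac1{27}(c_3+\frac13c_4)\le\frac13$.

For the lower bound, take $p=1+s^2+\epsilon s^4$, and denote the corresponding function $R$ by $R_\epsilon$. Let $R_0(s)=|s|/(2(1+s^2)^{3/4})$. Then $R_\epsilon\le R_0+\epsilon^{1/4}$, and $R_\epsilon\to R_0$ pointwise as $\epsilon\downarrow0$. The function $R_0$ vanishes at infinity and is maximal exactly where $s^2=2$. So $p$ is admissible for small $\epsilon$, and the points of $Z$ approach $\pm\sqrt2$. Thus $\max_Zp\to3$, while $\min p=1$. Proposition 3.1(a) gives $q_4\ge1/3$. ∎

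**Proof of Theorem 3.3.**

*Upper bound.* Fix $\epsilon>0$. By parts (iii) and (i) of Lemma A.2,

$$
(1+|t|/m)^{2m}\le(1+2|t|)\,B_{2m}(t/m)\le(1+\epsilon^2)(1+t^2/\epsilon^2)\,|E_m(t/m)|^2.
$$

In the proof of Theorem 2.5 we may therefore use $E(t)=(1+it/\epsilon)E_m(t/m)$, with $A=\sqrt{1+\epsilon^2}$ and $\sigma=\Sigma_m/m+1/\epsilon$. Exact line-search gives $q\le\phi(t_0)$, so (8) yields

$$
1-q_m(\alpha)\ge\frac{\sqrt{1+\epsilon^2}-\sqrt{1+\epsilon^2-\alpha^2}}{\Sigma_m/m+1/\epsilon}.
$$

Multiply by $\log m$, let $m\to\infty$, and then let $\epsilon\downarrow0$. This gives

$$
\liminf_{m\to\infty}\,(1-q_m(\alpha))\log m\ge\tfrac\pi2\big(1-\sqrt{1-\alpha^2}\big).
$$

*The hard instance.* Fix $\Lambda>1$. Below, asymptotic notation refers to $m\to\infty$ with $\Lambda$ fixed. Let

$$
r=\big\lceil m/(\log m)^{1/3}\big\rceil,\qquad n=\lfloor(m-1-r)/2\rfloor.
$$

For large $m$ we have $2r\le m$ and $2n+r\le m-1$. Define

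$$
U=E_n^2,\qquad\Omega=2\Sigma_n\sim\tfrac2\pi m\log m,\qquad V=E_r,\qquad\omega=\Sigma_r\sim\tfrac2\pi m(\log m)^{2/3}.
$$

The imaginary part of $U$ is the ripple, and the real polynomial $W(s)=\operatorname{Im}V(s)/(\omega s)$ localizes it. With $B=B_m$, set

$$
p=B-\kappa\,W\operatorname{Im}U,\qquad\kappa=\frac{\Lambda m}{\Omega}\sim\frac{\Lambda\pi}{2\log m}.
$$

The second term has degree less than $m$, so $p$ is monic of degree $m$.

*Estimates.* Let $\xi$ be a uniformly random sign, so that $B_j(s)=\mathbb E(1+\xi s)^j$. Note that $B_j\ge1$. By monotonicity of $L^j$ norms, $|U|=B_{2n}\le B^{2n/m}$ and $|V|=B_{2r}^{1/2}\le B^{r/m}$. Similarly, $B_{m-1}\le\mathbb E|1+\xi s|^{m-1}\le B^{1-1/m}$. Together with Lemma A.2(iii), these give

$$
|U||V|\le B^{1-1/m},\qquad|B'|\le m\min\{1,m|s|\}\,B^{1-1/m}. \tag{10}
$$

The product form of $V$ shows that $|V'|\le\omega|V|$ and $|V''|\le\omega^2|V|$ on $\mathbb R$, and that $|V(s)|$ increases with $|s|$. Since $W(s)=\omega^{-1}\int_0^1\operatorname{Im}V'(us)\,du$, we get

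$$
W(0)=1,\qquad|W|\le|V|\min\Big\{1,\frac1{\omega|s|}\Big\},\qquad|W'|\le\omega|V|. \tag{11}
$$

Write $U=B_{2n}e^{i\Theta}$, where $\Theta(s)=2\sum_{j\le n}\arctan(s\cot\vartheta_j)$. Then $0<\Theta'\le\Omega$ and $|B_{2n}'|\le mB_{2n}$. Hence

$$
\operatorname{Im}U'=B_{2n}'\sin\Theta+B_{2n}\Theta'\cos\Theta,\qquad|\operatorname{Im}U'|\le|U|\big(m+\Omega|\cos\Theta|\big). \tag{12}
$$

By (10) and (11),

$$
p\ge(1-\kappa)B\ge1-\kappa>0. \tag{13}
$$

Insert (10)–(13) into $R=|p'|/(mp^{1-1/m})$. Since $\kappa\to0$ and $(m+\omega)/\Omega\to0$, we obtain, uniformly in $s\in\mathbb R$,

$$
R(s)\le\min\{1,m|s|\}+\Lambda\,|\cos\Theta(s)|\min\Big\{1,\frac1{\omega|s|}\Big\}+o(1). \tag{14}
$$

*Exact teleportation.* We have $p(0)=1$ and $p'(0)=-\kappa\Omega=-\Lambda m$. Thus $R(0)=\Lambda>1=R_\infty$, and $p$ is admissible.

Let $s\in Z$, so that $R(s)\ge\Lambda$. The estimates that follow are uniform over $Z$. Because $\Lambda>1$, (14) forces $\omega|s|=O(1)$, and so $m|s|=O((\log m)^{-2/3})$. Using (14) again gives $|\cos\Theta(s)|\to1$ and $R^*\to\Lambda$. Moreover,

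$$
1\le B(s)\le\cosh(ms)=1+O\big((\log m)^{-4/3}\big)=1+o(\kappa),
$$

and $|W(s)\operatorname{Im}U(s)|\le B(s)|\sin\Theta(s)|=o(1)$. Therefore $\max_Zp=1+o(\kappa)$. Proposition 3.1(a) with $b=2$, together with (13), gives

$$
q_m\ge\frac{1-\kappa}{1+o(\kappa)}=1-(\Lambda+o(1))\frac{\pi}{2\log m}.
$$

Letting $\Lambda\downarrow1$ completes the case $\alpha=1$.

*Approximate teleportation.* Let $\alpha<1$. Fix $\chi\in(0,\pi/2)$ with $\cos\chi>\alpha$, and put $s_0=\chi/\Omega$. Then $ms_0=O(1/\log m)$ and $\omega s_0\to0$.

Each $\cot\vartheta_j$ is at most $4n/\pi\le m$. Hence $\Theta'=(1+o(1))\Omega$ on $[0,s_0]$, and $\Theta(s_0)\to\chi$. On the same interval $B=1+o(\kappa)$, so $|U|,|V|\to1$, and (11) gives $W\to1$. With (10)–(12), it follows that

$$
p(s_0)=1-\kappa(\sin\chi+o(1)),\qquad R(s_0)\to\Lambda\cos\chi.
$$

Since $R^*\to\Lambda$, we have $R(s_0)>\alpha R^*$ for large $m$. Proposition 3.1(b) and (13) give

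$$
q_m(\alpha)\ge\frac{1-\kappa}{p(s_0)}=1-\kappa\big(1-\sin\chi+o(1)\big).
$$

Let $\cos\chi\downarrow\alpha$ and $\Lambda\downarrow1$ to match the upper bound. In both cases the objective is $x^{2m}p(y/x^2)$, which has degree $2m$. ∎

**Proof of Proposition 3.4.** This is the function of Proposition 3.1 with $p=[(1+s^2)(100+s^2)]^{25}$, $m=100$ and $b=50$. For $z=s^2>0$, define

$$
\gamma=\frac{sp'}{mp}=\frac12\Big(\frac z{1+z}+\frac z{100+z}\Big)\in(0,1).
$$

At $z=2$ we have $\gamma=35/102$, so $R^4=(35/102)^4\cdot306/4>1=R_\infty^4$. Thus $p$ is admissible, and Proposition 3.1(a) gives the claim about the rate.

It remains to prove convexity. By continuity, it suffices to check the Hessian where $xy\ne0$. Let $\beta=1-1/b=0.98$, and let $F$ be the binary form from the proof of Proposition 3.1. By the chain rule and homogeneity, $\nabla^2f$ is congruent to

$$
\mathbf M=\begin{pmatrix}F_{XX}+\beta F_X&F_{Xy}\\F_{Xy}&F_{yy}\end{pmatrix}\quad\text{evaluated at }(1,s).
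$$

Here $F_{yy}=p''$ and

$$
\det\mathbf M=(m-1)\big(mpp''-(m-1)p'^2\big)+\beta(mp-sp')p''.
$$

Differentiating $\gamma$ with respect to $s$ gives $s\gamma'=2\gamma(1-\gamma)(1-\rho)$, where

$$
\rho=\frac{9801z}{202z^2+10601z+20200}\le\frac{81}{121}
$$

by the AM–GM inequality. Substituting,

$$
\frac{s^2p''}{mp}=(m-1)\gamma^2+\gamma(1-\gamma)(1-2\rho),
$$

$$
\frac{s^2\det\mathbf M}{m^2p^2\gamma(1-\gamma)}=(m-1)(1-2\rho+\beta\gamma)+\beta(1-\gamma)(1-2\rho).
$$

Both expressions are positive if $\rho\le1/2$. If $\rho>1/2$, then $9001z>20200$, so $z>2.2$ and $\gamma>0.35$. Also $1-2\rho>-0.339$. The first expression is then positive, and the second exceeds $99(0.343-0.339)-0.339>0$. Hence $\mathbf M$ is positive definite, and $f$ is convex. ∎
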